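# Sharp Regret Bounds for Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic shortest path (SSP) problem an agent pays for every move until it arrives at a goal. In the online version it must also learn the dynamics, over $K$ episodes. Cohen et al. (2020) bounded the regret by $\tilde O(B_\star|S|\sqrt{|A|K})$, where $B_\star$ bounds the optimal cost-to-go, and later work reduced this to $\tilde O(B_\star\sqrt{|S||A|K}+B_\star|S|^2|A|)$. We determine the leading term of the high-probability minimax regret, including its constant. With probability $1-\delta$, our algorithm has regret at most
$$(1+o(1))\,B_\star\sqrt{2\bigl(|S|(|A|-1)+1\bigr)K\log(1/\delta)}+\tilde O(B_\star|S||A|),$$
where $o(1)$ vanishes as $\delta\to0$, uniformly in all other parameters. A matching lower bound shows that the constant is optimal for every number of states and actions.

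## 1 Introduction

Stochastic shortest path (SSP) models tasks that end upon success rather than at a fixed time. The agent moves through a Markov decision process with states $S$ and actions $A$, pays for each action, and stops at a goal state. Both finite-horizon and discounted problems can be written in this form.

This paper concerns the regret of learning an SSP with unknown transitions over $K$ episodes. Let $B_\star$ bound the optimal cost-to-go, and let $c_{\min}$ be the smallest cost. The main theorem of Cohen, Kaplan, Mansour and Rosenberg (2020) gives, with probability $1-\delta$, regret
$$O\Bigl(B_\star|S|\sqrt{|A|K}\,L+\sqrt{B_\star^3|S|^4|A|^2/c_{\min}}\;L^2\Bigr),$$
where $L$ is logarithmic in the parameters. They also prove a lower bound of $\Omega(B_\star\sqrt{|S||A|K})$ for $K\ge|S||A|$. The best published upper bound is now $\tilde O(B_\star\sqrt{|S||A|K}+B_\star|S|^2|A|)$. It is optimal only up to logarithms, and only once $K\gtrsim|S|^3|A|$.

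We improve on it in three respects. First, our leading term has no logarithm of $K$, $|S|$, $|A|$ or $c_{\min}$. Second, its constant is optimal as $\delta\to0$. The constant depends on the number of states and actions through
$$d=|S|(|A|-1)+1 .$$
Third, our additive term is linear in $|S|$. The first two statements therefore hold, up to logarithms, on the whole range $K\gtrsim|S||A|$ of the original lower bound.

The algorithm combines three devices.

- **Prices.** We ask for optimism only on average over episodes. Each state-action pair has a budget, and its bonus is a price that adjusts so as to spend the budget evenly. This avoids the loss incurred by summing confidence widths.
- **Audits.** The learner occasionally deletes a small random part of its data. The deleted parts measure overfitting without bias, and they concentrate when examined backwards in time. This removes the $|S|^2$ term.
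- **Weights.** A short pilot run decides how much budget each pair needs. A dimension count shows that the weights sum to about $d$ rather than $|S||A|$.

### 1.1 Related work

Regret in SSP was first studied by Tarbouriech et al. (2020). After Cohen et al. (2020), the leading term $\tilde O(B_\star\sqrt{|S||A|K})$ was obtained by Cohen et al. (2021), Tarbouriech et al. (2021) and Chen et al. (2021). The last two have additive term $\tilde O(B_\star|S|^2|A|)$. Dann et al. (2023) reach this bound without knowing $B_\star$, and Xu et al. (2026) reach it by posterior sampling. The same gap of $|S|$ in the additive term appears for average-reward problems (Zamir et al., 2026). For bandits, Gerchinovitz and Lattimore (2016) show that the factor $\sqrt{\log(1/\delta)}$ is necessary, without a sharp constant.

Several of our tools are borrowed. Disjoint batches and a union bound over update schedules come from Zhang et al. (2024), whose argument is for time-inhomogeneous, hence acyclic, problems. Replacing the influence of one state by a scalar is due to Agarwal et al. (2020). Monotone variance bonuses come from Zhang et al. (2021) and Tarbouriech et al. (2021), and the total-variance argument from Azar et al. (2017). Letting the confidence level depend on the sample size follows Audibert and Bubeck (2009). Our prices resemble virtual queues (Neely, 2010), and at equilibrium they resemble the inverse-occupancy bonuses of Luo et al. (2021). The dimension count is the classical bound on $\ell_1$ sensitivities (see Langberg and Schulman, 2010).

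## 2 Preliminaries and Main Results

An instance consists of finite sets $S$ and $A$ with $|A|\ge2$, an initial state $s_{\rm init}\in S$ and a goal $g\notin S$. Playing a pair $e=(s,a)$ costs $c(e)\in[0,1]$ and leads to a state drawn from a distribution $P_e$ on $S\cup\{g\}$. Functions on $S$ are extended by $0$ at $g$. We write $\mu f$ and $\mathbb V(\mu,f)$ for the mean and variance of $f$ under $\mu$.

A policy is *proper* if it reaches $g$ almost surely from every state, and we assume that one exists. Let $\pi^\star$ be an optimal proper policy and $J^\star\le B_\star$ its cost-to-go. When all costs are positive, $\pi^\star$ can be taken stationary and deterministic, and
$$J^\star(s)=\min_a\bigl[c(s,a)+P_{s,a}J^\star\bigr],$$
with the minimum attained at $\pi^\star(s)$ (Bertsekas and Tsitsiklis, 1991).

**Learning formulation.** The learner knows $c$, $B_\star$, $K$ and $\delta\in(0,1/3]$, but not $P$. Each episode runs from $s_{\rm init}$ until $g$ is reached. The regret $R_K$ is the total cost of $K$ episodes minus $KJ^\star(s_{\rm init})$. It is infinite if some episode never ends.

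### 2.1 Summary of our results

Let $\ell=\log(1/\delta)$ and $L=\lceil C_0\log(KB_\star|S||A|/(\delta c_{\min}))\rceil$, where $C_0$ is a large universal constant.

**Positive costs.** Our main result is the following.

**Theorem 2.1.** *There are universal constants $C,p$ with the following property. If all costs are at least $c_{\min}>0$, then for every $K\ge1$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_K\le B_\star\sqrt{dK}\,\bigl(\sqrt{2\ell}+C\ell^{1/3}\bigr)+CB_\star|S||A|L^p .$$
*The last term can be dropped when $K\ge|S||A|L^p$.*

**Arbitrary costs.** Zero costs are handled by perturbation, as in Cohen et al. (2020).

**Corollary 2.2.** *Suppose the learner knows a bound $T_\star$ on the expected time that $\pi^\star$ needs to reach $g$ from any state. Then the displayed bound of Theorem 2.1 is attainable for arbitrary costs, with $L=O(\log(K(1+B_\star)T_\star|S||A|/\delta))$.*

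**Lower bound.** The leading constant cannot be improved.

**Theorem 2.3.** *Fix any $S$, $A$, $B_\star>0$ and $K\ge2d\ell$. For every learner there is an instance with $J^\star\le B_\star$ and $c_{\min}\ge B_\star/(|S|(3K+B_\star+2))$ on which, with probability greater than $\delta$,*
$$R_K\ge B_\star\sqrt K\Bigl(\sqrt{2d\log(1/(2\delta))}-8\Bigr).$$

To combine the two theorems, fix $S,A,B_\star$ and consider, say, all instances with $c_{\min}\ge K^{-2}$. For all large $K$, the smallest regret that can be guaranteed with probability $1-\delta$ is
$$\bigl(1+O(\ell^{-1/6})\bigr)\,B_\star\sqrt{2dK\log(1/\delta)},$$
with a universal implied constant.

These results have three limitations. At a fixed $\delta$ they determine the regret only up to a constant factor. The exponent $p$ is large and not optimized. Finally, unlike the Bernstein algorithm of Cohen et al. (2020), ours takes $B_\star$ and $K$ as inputs. All proofs are in the appendices.

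## 3 Priced Bonuses with Known Weights

We begin with an easier problem in which suitable weights are given. Section 4 shows how to learn them.

Discard the actions that cost more than $B_\star$, which $\pi^\star$ never uses, and rescale so that $B_\star=1$. Write $e_s=(s,\pi^\star(s))$ and $\sigma_e^2=\mathbb V(P_e,J^\star)$. Let $\Gamma(x,s)$ be the expected number of visits to $s$ under $\pi^\star$ started from $x$, and let $\sigma^2$ be the vector $(\sigma^2_{e_s})_s$. The Bellman equation gives $\sigma_{e_s}^2\le P_{e_s}(J^\star)^2-J^\star(s)^2+2c(e_s)$. Applying $\Gamma$ yields
$$\Gamma\sigma^2\le2J^\star-(J^\star)^2\le1.\tag{1}$$
Hence the numbers $w_s=\Gamma(s_{\rm init},s)\sigma_{e_s}^2$ sum to at most $1$.

Let $\epsilon=\ell^{-1/3}/4$. We call weights $\omega_e\in[\epsilon,2]$ *valid* if $\omega_{e_s}\ge w_s$ for all $s$. For example, $\omega\equiv1$ is always valid. Define
$$\Omega=\sum_e\omega_e,\qquad N=\frac K{|S||A|},\qquad\Lambda=\sqrt{|S||A|K},\qquad\lambda=N^{-1/10}.$$
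Below, $J_t$ is the algorithm's value function at step $t$, and $t_k$ is the first step of episode $k$.

**Theorem 3.1.** *Let $L$ be any integer at least as large as in Section 2.1. Suppose $N\ge L^{p-1}$ and the weights are valid. With probability at least $1-\delta/3$, Algorithm 1 satisfies*
$$R_K\le\sqrt{2\Omega K\ell}+C\ell^{1/3}\Lambda\qquad\text{and}\qquad\max_{k\le K}J_{t_k}(s_{\rm init})\ge J^\star(s_{\rm init})-\lambda .$$

The algorithm uses the parameters
$$h=\sqrt{\frac{K\ell}{2\Omega}},\quad T=\Bigl\lceil\frac{3K}{c_{\min}}\Bigr\rceil,\quad G=L^6,\quad\phi_e=\frac{\omega_eh}G,\quad\alpha=2\sqrt{\log\frac1\epsilon},\quad n_j=L^4\Bigl\lceil\frac{(1+\epsilon)^{j-1}}\epsilon\Bigr\rceil .$$
Note that $1\le n_{j+1}/n_j\le1+2\epsilon$.

The successors observed at a pair are split into consecutive *batches* of sizes $n_1,n_2,\dots$, and each batch is split into $L^4$ equal *cells*. A pair is in *stage* $j$ when it has completed exactly $j$ batches. In stage $j\ge1$, its estimate $\hat P_e$ is the empirical distribution of the undeleted cells of batch $j$. The pair also has an *account* and an integer *level* $i\ge0$. Its *price* is $b_e=\exp(-\epsilon i)$.

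Let $\psi(z)=(Nz)^{1/4}+z/\sqrt N$ and $\beta(z)=2\alpha\,\psi(4z+\sqrt N)+N^{1/4}$. For $J\in[0,2]^S$, set $Q(e;J)=c(e)$ in stage $0$. In stage $j\ge1$, set
$$Q(e;J)=c(e)+\Bigl(1-\frac1T\Bigr)\Bigl[\hat P_eJ-\frac{\beta(n_j\mathbb V(\hat P_e,J))}{n_j}-b_e\Bigr]_+.\tag{2}$$
The planning operator is $(\mathcal TJ)(s)=\min\{2,\min_aQ((s,a);J)\}$.

> **Algorithm 1: Priced bonuses with known weights.**
> All stages, levels and accounts start at $0$. At step $t$, in state $s_t$:
>
> 1. Let $J_t$ be the fixed point of $\mathcal T$. Play the pair $e_t=(s_t,a_t)$ minimizing $Q(\cdot\,;J_t)$, and observe the successor $y_t$.
> 2. If $e_t$ is in a stage $j\ge1$:
>    - *Audit.* If batch $j$ has lost fewer than $L$ cells, then with probability $1/n_j$ delete one of its remaining cells, chosen uniformly.
>    - *Payment.* Add $b_{e_t}$ to the account of $e_t$. If the account reaches $\phi_{e_t}$, empty it and raise the level by one.
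> 3. If $y_t$ completes a batch, advance $e_t$ to the next stage and reset its level and account to $0$.
> 4. *Tick.* If $y_t$ ends an episode whose index is a multiple of $\lceil K/G\rceil$, lower every positive level by one.

We analyze exact fixed points. By Lemma 3.2, value iteration approximates them to any inverse-polynomial accuracy in $O(T\log T)$ sweeps.

### 3.1 Analysis

**Notation.** From now on $C$ denotes a universal constant that may change from line to line, and $\tilde O$ hides a fixed power of $L$ that does not depend on $p$. Since $N\ge L^{p-1}$, we can choose $p$ so that each of the finitely many terms of the form $\tilde O(N^{-a})$, $a>0$, that arise below is at most $1$. "W.h.p." means with failure probability at most $\exp(-L/2)$. For large $C_0$, these failures total at most $\delta/12$.

We stop the process when episode $K$ ends or when the total cost first exceeds $2K$. This takes at most $T$ steps, and all sums over $t$ and $k$ refer to the stopped process. We will show that the second alternative does not occur.

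**Lemma 3.2.** *The function $\beta$ is $\lambda$-Lipschitz, and $\mathcal T$ is a monotone $(1-1/T)$-contraction of $[0,2]^S$. Stages and levels stay below $L^2$, and the level of each pair rises at most $G+L^4$ times. In particular, $\mathcal T$ changes $\tilde O(|S||A|)$ times.*

**High probability events.** Draw in advance an i.i.d. sequence of successors for each pair, and let its $i$-th play return the $i$-th entry. For each batch $j\le L^2$ of $e$, consider the centered samples $J^\star(y)-P_eJ^\star$. Let $\Sigma_{e,j}$ be their sum, $M_{e,j}$ their largest absolute partial sum, and $z_{e,j}=n_j\sigma_e^2$ their total variance.

Dropping indices, let $E\ge0$ solve $\sqrt{2zE}+E=M$. Define the *excess*
$$X_{e,j}=\Bigl[\min\{E,L\}-\frac{\alpha^2\psi(z)^2}{2z}\Bigr]_+,\qquad X_e=\sum_jX_{e,j},\qquad\rho_e=\max_j\sqrt{2X_{e,j}/z_{e,j}} .$$
All three are $0$ if $\sigma_e=0$. The excess measures the part of the deviation that $\beta$ does not cover. Call a state *heavy* if $w_s\ge L^{-3}$ and *light* otherwise.

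**Lemma 3.3.** *We always have $\rho_e\le\sqrt{2L^3/N}$. With probability at least $1-\delta/4$,*
$$\sum_eX_e\le C(|S||A|+\ell),\qquad\sum_s\frac{w_s}{\omega_{e_s}}X_{e_s}\le(1+C\epsilon)\ell,\qquad\sum_{s\text{ light}}w_s\rho_{e_s}\le\frac C{\sqrt N}.$$

**Lemma 3.4.** *W.h.p., no batch loses $L$ cells, and every batch satisfies $M\le\alpha\psi(z)+\sqrt{2zX}+L$. Moreover, whenever a batch of size $n$ is in use,*
$$|n(\hat P_e-P_e)J^\star-\Sigma|\le\psi(z)+\tilde O(1),\qquad z/2-\tilde O(1)\le n\mathbb V(\hat P_e,J^\star)\le2z+\tilde O(1).$$

**Regret analysis.** Two quantities make up the leading term: the prices paid, and the amount by which optimism fails. The next lemma controls both, and it is deterministic.

**Lemma 3.5.** *The prices paid at $e$ total at most $(1+\epsilon)^2\omega_eh$. For every stage $j\ge1$ and every $x\in[0,1]$,*
$$\sum_k\bigl[x-b_e(t_k)\bigr]_+\le(1+C\epsilon)\frac{Kn_jx^2}{4\omega_eh},$$
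*where $k$ ranges over the episodes that start while $e$ is in stage $j$.*

Applying the second bound along $\pi^\star$ gives optimism on average.

**Lemma 3.6.** *On the events of Lemmas 3.3 and 3.4, w.h.p., $J_t<2$ for all $t$ and*
$$\sum_k\bigl(J_{t_k}(s_{\rm init})-J^\star(s_{\rm init})\bigr)\le(1+C\epsilon)\frac{K\ell}{2h}+C\Lambda .$$

Our choice of $h$ gives $\Omega h+K\ell/(2h)=\sqrt{2\Omega K\ell}$, so it remains to show that everything else is of lower order. The main difficulty is that $f_t=J_t-J^\star$ depends on the data in $\hat P_e$. For $f$ with values in $[-1,2]$, define
$$\mathrm{err}_e(\mu,f)=\bigl[\,|(\mu-P_e)f|+2\lambda\,\mu(f-P_ef)^2-4\lambda\mathbb V(P_e,f)\,\bigr]_+,$$
where $\mu(f-P_ef)^2$ is the mean of the square. Let $\mathrm{err}_t=\mathrm{err}_{e_t}(\hat P_{e_t},f_t)$, with $\mathrm{err}_t=0$ in stage $0$. A union bound over all $f$ would cost a factor $|S|$ at every pair. The audits avoid this.

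**Lemma 3.7.** *W.h.p., $\sum_t\mathrm{err}_t\le\tilde O(|S||A|/\lambda)$.*

Finally, the noise in the realized costs nearly cancels the noise in the estimates, because consecutive batches have nearly equal sizes. Let $\eta_t=J^\star(y_t)-P_{e_t}J^\star$. Let $\bar\eta_t=\Sigma_{e_t,j}/n_j$ if $e_t$ is in stage $j\ge1$, and $\bar\eta_t=0$ otherwise. Let $k_e$ be the final stage of $e$, and put $\Psi=\sum_e\sum_{j\le k_e+1}\psi(z_{e,j})$.

**Lemma 3.8.** *On the events of Lemmas 3.3 and 3.4, w.h.p.,*
$$\alpha\Psi\le C\ell^{1/3}\Lambda,\qquad\sum_t(\eta_t-\bar\eta_t)\le C\ell^{1/3}\Lambda,\qquad\sum_t|\bar\eta_t|\le\tilde O(\Lambda).$$

Theorem 3.1 follows by summing the Bellman residuals and solving a linear inequality for the total variance of $f_t$.

## 4 Learning the Weights

Unit weights give the leading term $\sqrt{2|S||A|K\ell}$. To replace $|S||A|$ by $d$, we estimate the largest share of the variance that each pair can carry.

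> **Algorithm 2: Priced bonuses with learned weights.**
> If $K<|S||A|L^p$, first replace $K$ by the least larger integer $K'$ with $K'\ge|S||A|L(K')^p$, and stop after the original number of episodes.
>
> 1. Run Algorithm 1 with $\omega\equiv1$ for $K_1=\lceil K/L\rceil$ episodes. Let $N_1=K_1/(|S||A|)$.
> 2. Choose the episode start at which $J_{t_k}(s_{\rm init})$ was largest. Let $\tilde J$ and $\hat P$ be the value function and estimates at that time.
> 3. For a pair that was then in stage $j\ge1$, let $\kappa_e=\min\{1,N_1^{1/4}/(2n_j)\}$. In stage $0$ let $\kappa_e=1$. Let $\tilde P_e$ move to $g$ with probability $\kappa_e$ and follow $\hat P_e$ otherwise. Put $\tilde\sigma_e^2=\mathbb V(\tilde P_e,\tilde J)$.
> 4. Let $\mathcal X$ be the space of vectors $(q_e\tilde\sigma_e^2)_e$, where $q$ ranges over the real vectors with $\sum_aq_{s,a}=\sum_eq_e\tilde P_e(s)$ for all $s\in S\setminus\{s_{\rm init}\}$. By linear programming, compute
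> $$\omega_e=\epsilon+\max\{x_e:x\in\mathcal X,\ \|x\|_1\le1\}.$$
> 5. Run Algorithm 1 afresh with these weights for the remaining episodes. Both runs use the same $L$.

### 4.1 Analysis

The weights are always small in total, and they are valid whenever the pilot run succeeds.

**Lemma 4.1.** *$\Omega\le(1+2\epsilon)d$.*

**Lemma 4.2.** *If the conclusions of Theorem 3.1 hold for the pilot run, then w.h.p. the weights are valid.*

The idea behind Lemma 4.2 is that $\tilde J(s_{\rm init})$ can approach $J^\star(s_{\rm init})$ only if the pairs that matter to $\pi^\star$ are well sampled. This is so even if the pilot never follows $\pi^\star$. Theorem 2.1 now follows by applying Theorem 3.1 to both runs.

## A Proofs

We use throughout that $\psi$ is increasing, concave and subadditive, that $\psi(z)\ge\sqrt z$, and that $\psi(\theta z)\le\theta^{1/4}\psi(z)$ for $\theta\le1$. Also $\Lambda=|S||A|\sqrt N=K/\sqrt N$, $\alpha\ge2$, $\log T\le L$ and $1/\epsilon\le4L^{1/3}$.

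### A.1 Proofs for Section 3.1

#### Proof of Lemma 3.2

We have $0\le\beta'\le8\alpha\psi'(\sqrt N)\le10\alpha N^{-1/8}\le\lambda$. The derivative of $\hat PJ-\beta(n\mathbb V(\hat P,J))/n$ with respect to $J(y)$ is
$$\hat P(y)\bigl(1-2\beta'\cdot(J(y)-\hat PJ)\bigr).$$
These derivatives are nonnegative and sum to $1$ over $S\cup\{g\}$. This gives monotonicity and contraction.

Reaching stage $j$ requires $n_j\le T$, so $j\le1+2L/\epsilon<L^2$.

Consider a rise from level $i-1$ to level $i$. The level has not increased since the account was last emptied, so every payment in the account was at most $\exp(-\epsilon(i-1))$. Therefore
$$\text{a rise to level } i \text{ uses at least } \phi_e\exp(\epsilon(i-1)) \text{ visits},\tag{3}$$
and distinct rises use disjoint sets of visits. Since $\phi_e\ge\epsilon\sqrt N/(2G)\ge1/\epsilon$, we get $i\le1+L/\epsilon<L^2$.

Every rise is either undone by one of the at most $G$ ticks, or is still present when its stage or the process ends. So a pair has at most $G+L^4$ rises. It also has at most $L^3$ deletions. ∎

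#### Proof of Lemma 3.3

Fix $e$ with $\sigma_e>0$. Put $u_j=z_{e,j}/N$, $m_j=\max\{u_j^{-1/2},u_j\}\ge1$ and $a_j=\alpha^2\psi(z_{e,j})^2/(2z_{e,j})$. Then $a_j\ge2m_j\log(1/\epsilon)$, so $\exp(-a_j)\le\epsilon^2\,16^{1-m_j}$. Each dyadic interval contains $O(1/\epsilon)$ of the $u_j$. Hence
$$\sum_jm_j\exp(-a_j)\le C\epsilon .$$

By Lemma C.1, $\Pr(X_{e,j}>x)\le2\exp(-a_j-x)$ for $x\ge0$. The batches are independent, so
$$\mathbb E\exp((1-\epsilon)X_e)\le\prod_j\Bigl(1+\frac{2\exp(-a_j)}\epsilon\Bigr)\le C,\qquad\mathbb E\rho_e\le\sum_j\frac{Cm_j\exp(-a_j)}{\sqrt N}\le\frac C{\sqrt N}.$$
If $X_{e,j}>0$, then $m_j\le a_j<L$ and so $z_{e,j}\ge N/L^2$. As $X_{e,j}\le L$, this proves the bound on $\rho_e$.

Different pairs are independent, so the first inequality is a Chernoff bound.

For the second, let $\theta_s=w_s/\omega_{e_s}$. Validity gives $\theta_s\le1$, and $\sum_s\theta_s\le1/\epsilon$. By Jensen's inequality,
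$$\mathbb E\exp\Bigl((1-\epsilon)\sum_s\theta_sX_{e_s}\Bigr)\le\prod_sC^{\theta_s}\le C^{1/\epsilon}.$$
With probability $1-\delta/12$ we thus have $(1-\epsilon)\sum_s\theta_sX_{e_s}\le\ell+C/\epsilon$. Now use $1/\epsilon\le16\epsilon\ell$.

The third sum has mean at most $C/\sqrt N$ and independent terms in $[0,1/(L\sqrt N)]$. Apply Lemma C.1 with $x=L$. ∎

#### Proof of Lemma 3.4

The number of deletions in a stage is dominated by a binomial variable with mean at most $2$. It reaches $L$ with probability at most $C\exp(-L)$.

By Lemma C.1, w.h.p. $E\le L$ for every batch, which gives the bound on $M$. The same lemma shows that w.h.p. every cell has two properties. Its centered sum is at most $D=\sqrt{2z/L^3}+L$ in absolute value. The mean square of its centered samples lies between $\sigma_e^2/2-\tilde O(1/n)$ and $2\sigma_e^2+\tilde O(1/n)$.

Suppose $r\le L$ cells with total sum $\Sigma'$ have been deleted. Then
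$$n(\hat P_e-P_e)J^\star=\frac{L^4}{L^4-r}(\Sigma-\Sigma').$$
This differs from $\Sigma$ by at most $4LD\le\sqrt z+4L^2$. The variance bounds follow by averaging the mean squares over the remaining cells and subtracting $((\hat P_e-P_e)J^\star)^2=\tilde O(1/n)$. ∎

#### Proof of Lemma 3.5

Each rise accounts for payments of at most $\phi_e+1$, and each stage leaves less than $\phi_e$ in the account. By Lemma 3.2 the total is at most
$$(\phi_e+1)(G+2L^4)\le(1+\epsilon)^2\omega_eh.$$

The ticks cut stage $j$ into segments. Each segment contains at most $\lceil K/G\rceil\le(1+\epsilon)K/G$ episode starts, and the level does not decrease within it. A segment that ends at level $0$ contributes nothing, since there $b_e=1\ge x$.

Match each segment that ends at a level $i\ge1$ with the latest rise to level $i$. The tick that closes the segment takes the level below $i$, so distinct segments are matched with distinct rises of this stage. The stage contains at most $n_{j+1}$ visits. By (3),
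$$\sum_{\text{segments with }i\ge1}\exp(\epsilon i)\le\exp(\epsilon)\,\frac{n_{j+1}G}{\omega_eh}.$$
Finally, $[x-b]_+\le x^2/(4b)$, and $1/b\le\exp(\epsilon i)$ throughout the segment. ∎

#### Proof of Lemma 3.6

We construct a function $U$ with $\mathcal TU\le U$. For light $s$, let $\xi_t(s)=\sigma_{e_s}^2\rho_{e_s}$. For heavy $s$, let $\xi_t(s)=[\sqrt{2zX}/n-b]_+$, where $n,z,X,b$ belong to the batch and price of $e_s$ at time $t$; in stage $0$ let $\xi_t(s)=0$. In all cases $\xi_t(s)\le\sigma_{e_s}^2\rho_{e_s}$, and outside stage $0$ we have $\xi_t(s)\ge\sqrt{2zX}/n-b$.

Let $H=\Gamma\xi_t$. By (1) and Lemma 3.3, $0\le H\le\sqrt{2L^3/N}\le\epsilon/2$. Put
$$\varphi(x)=(1+\epsilon)x-x^2,\qquad u=\varphi(H),\qquad U=J^\star+u .$$
On $[0,\epsilon/2]$ we have $1\le\varphi'\le2$. Fix $s$, and write $P,\hat P$ for $P_{e_s},\hat P_{e_s}$. Since $PH=H(s)-\xi_t(s)$,
$$Pu+4\lambda\mathbb V(P,u)\le\varphi(PH)-(1-16\lambda)\mathbb V(P,H)\le u(s)-\xi_t(s).\tag{4}$$

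To transfer this to $\hat P$, note that at every time
$$H=\sum_{y\text{ light},\,y\ne s}\sigma_{e_y}^2\rho_{e_y}\Gamma(\cdot,y)+\sum_{y\text{ heavy or }y=s}\theta_y\frac{\Gamma(\cdot,y)}{\Gamma(y,y)}\qquad\text{with }\theta_y\in[0,1].$$
The first sum does not depend on $t$ or on the samples of $e_s$. The second has at most $L^3+1$ coefficients, and $\Gamma(\cdot,y)\le\Gamma(y,y)$. So $u$ lies in a class that is independent of the samples of $e_s$ and has a $1/T$-net of logarithmic size $\tilde O(1)$. By Lemma C.3, w.h.p., for all $s$ and $t$,
$$\hat Pu+\lambda\mathbb V(\hat P,u)\le Pu+4\lambda\mathbb V(P,u)+\tilde O(N^{1/10})/n.\tag{5}$$

Next, $\mathbb V(\hat P,U)\ge\frac12\mathbb V(\hat P,J^\star)-\mathbb V(\hat P,u)$. Lemmas 3.2 and 3.4 therefore give
$$\beta(n\mathbb V(\hat P,U))\ge2\alpha\psi(z)+N^{1/4}-\lambda n\mathbb V(\hat P,u),$$
$$n(\hat P-P)J^\star\le2\alpha\psi(z)+\sqrt{2zX}+\tilde O(1).$$
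Combine these with (4) and (5). The term $N^{1/4}$ absorbs the error terms, leaving
$$\hat PU-\beta(n\mathbb V(\hat P,U))/n-b\le PJ^\star+u(s).$$
The right side is nonnegative, so $Q(e_s;U)\le U(s)$. This is also true in stage $0$. Thus $\mathcal TU\le U$, and monotonicity yields
$$J_t\le U\le J^\star+(1+\epsilon)\Gamma\xi_t<2 .$$

It remains to sum $(\Gamma\xi_{t_k})(s_{\rm init})$ over episodes. By Lemma 3.3 the light states contribute at most $CK/\sqrt N=C\Lambda$. For a heavy state, apply Lemma 3.5 in each stage with $x^2=2\sigma_{e_s}^2X_{e_s,j}/n_j$. The heavy states then contribute at most
$$(1+C\epsilon)\frac K{2h}\sum_s\frac{w_s}{\omega_{e_s}}X_{e_s}\le(1+C\epsilon)\frac{K\ell}{2h}.\qquad∎$$

#### Proof of Lemma 3.7

If step $t$ deletes a cell with empirical distribution $\mu$ from a batch of size $n$, let $\zeta_t=n\,\mathrm{err}_{e_t}(\mu,f_t)$. Otherwise let $\zeta_t=0$.

*Step 1: the deleted cells have small total error.* A *schedule* lists, in order, the changes to the operator: ticks, rises, stage advances and deletions. Each entry names the pair and cell involved, if any. A deletion also records a multiple $v$ of $1/T$ in $[0,3]$. In the realized schedule, $v$ is $Q(e_t;J_t)$ rounded down. By Lemma 3.2 a schedule has $\tilde O(|S||A|)$ entries, so at most $\exp(\tilde O(|S||A|))$ schedules can occur.

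Fix one of them, without conditioning on its occurrence. Let it delete the cells $\mathcal C_1,\dots,\mathcal C_I$ in this order. Cell $\mathcal C_i$ belongs to a pair $e^i$, and has empirical distribution $\mu_i$ and recorded value $v_i$.

The schedule and the pre-drawn samples determine the operator just before deletion $i$. In that operator, replace $Q(e^i;\cdot)$ by the constant $v_i$, and let $J^i$ be the resulting fixed point. Then $J^i$ depends on none of $\mathcal C_1,\dots,\mathcal C_i$: the earlier cells have been deleted, and the data of $e^i$ are not used. Put
$$W_i=\lambda|\mathcal C_i|\,\mathrm{err}_{e^i}(\mu_i,J^i-J^\star).$$
The cell $\mathcal C_1$ enters $\sum_iW_i$ only through $\mu_1$. Integrate it out using Lemma C.3, then integrate out $\mathcal C_2$, and so on. This gives $\mathbb E\exp(\sum_iW_i)\le3^I$. By a union bound, w.h.p. $\sum_iW_i\le\tilde O(|S||A|)$ for all schedules at once.

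Now take the realized schedule, and suppose deletion $i$ occurs at step $t$. The function $J_t$ is the fixed point obtained with the unrounded constant $Q(e_t;J_t)$. Hence
$$\|J^i-J_t\|_\infty\le\max\{1/T,\ (1-1/T)\|J^i-J_t\|_\infty\},$$
so $\|J^i-J_t\|_\infty\le1/T$. Since $n=L^4|\mathcal C_i|\le T$, we get $\zeta_t\le L^4W_i/\lambda+C$. Therefore $\sum_t\zeta_t\le\tilde O(|S||A|/\lambda)$.

*Step 2: the deleted cells are representative.* Apply Lemma C.3 to the class $[-1,2]^S$. W.h.p., every cell in use satisfies $n\,\mathrm{err}_e(\mu,f)\le D$ for all $f$, where $D=\tilde O(|S|/\lambda)$ is deterministic.

Let $\zeta'_t=\min\{\zeta_t,D\}$, and let $\mathbb E_t$ denote expectation given the history before the audit at step $t$. Lemma C.2 with $\theta=1/(2D)$ gives, w.h.p.,
$$\sum_t\mathbb E_t\zeta'_t\le2\sum_t\zeta'_t+4DL\le\tilde O(|S||A|/\lambda).$$
On these events and that of Lemma 3.4, the truncation is inactive and every audit deletes with probability exactly $1/n$. So $\mathbb E_t\zeta'_t$ is the average of $\mathrm{err}_{e_t}(\mu,f_t)$ over the remaining cells. By convexity this is at least $\mathrm{err}_t$. ∎

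#### Proof of Lemma 3.8

We first record a total-variance bound. Write $P_t=P_{e_t}$.

**Lemma A.1.** *Let $v_t\in[-1,2]^S$ be determined before $y_t$ is drawn, and suppose it changes $\tilde O(|S||A|)$ times. Let $F=\sum_t\mathbb V(P_t,v_t)$. W.h.p.,*
$$F\le2\sum_t\bigl[v_t(s_t)^2-(P_tv_t)^2\bigr]+\tilde O(|S||A|),$$
$$\sum_t\bigl[v_t(s_t)-P_tv_t\bigr]\le\sum_kv_{t_k}(s_{\rm init})+\lambda F+\tilde O(|S||A|/\lambda).$$

*Proof.* Write
$$\mathbb V(P_t,v_t)=\bigl[P_tv_t^2-v_t(y_t)^2\bigr]+\bigl[v_t(y_t)^2-v_t(s_t)^2\bigr]+\bigl[v_t(s_t)^2-(P_tv_t)^2\bigr].$$
The first bracket is a martingale difference with conditional variance at most $16\mathbb V(P_t,v_t)$. By Lemma C.2 with $\theta=1/32$, it sums to at most $F/2+32L$. The second bracket telescopes within episodes except when $v_t$ changes, so it sums to at most $\tilde O(|S||A|)$.

For the second claim, telescope $v_t(s_t)-v_t(y_t)$, and apply Lemma C.2 with $\theta=\lambda$ to $v_t(y_t)-P_tv_t$. ∎

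Take $v_t=J^\star$. Since $J^\star(s_t)^2-(P_tJ^\star)^2\le2c(e_t)$ and the total cost is at most $2K+1$, we get $\sum_t\sigma_{e_t}^2\le CK$.

Let $\bar z_e=z_{e,k_e+1}$. The definition of $n_j$ gives
$$\bar z_e\le2\epsilon\sum_{j\le k_e}z_{e,j}+\tilde O(1),\qquad z_{e,j}\le2(1+\epsilon)^{j-k_e-1}\bar z_e\quad(j\le k_e+1).$$
Hence $\sum_e\bar z_e\le C\epsilon K$. Summing a geometric series and using concavity,
$$\Psi\le\frac C\epsilon\sum_e\psi(\bar z_e)\le\frac C\epsilon|S||A|\,\psi(C\epsilon N)\le C\epsilon^{-3/4}\Lambda .$$
The first claim follows because $\alpha\epsilon^{-3/4}\le C/\epsilon$. The third follows from
$$\sum_t|\bar\eta_t|\le2\sum_e\sum_{j\le k_e}M_{e,j}\le\tilde O(\Psi+|S||A|).$$

For the second claim, collect the terms of one pair. For $j<k_e$, the sum $\Sigma_{e,j}$ appears with coefficient $1-n_{j+1}/n_j\in[-2\epsilon,0]$. For $j=k_e$ its coefficient lies in $[-1,1]$. What remains is a partial sum of batch $k_e+1$. With the convention $M_{e,0}=0$, the pair contributes at most
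$$2\epsilon\sum_{j<k_e}M_{e,j}+M_{e,k_e}+M_{e,k_e+1}\le\alpha\sum_{j\le k_e+1}\psi(z_{e,j})+C\sqrt{\bar z_eX_e}+\tilde O(1).$$
Here we used Lemma 3.4 and the Cauchy–Schwarz inequality. Finally, by Lemma 3.3,
$$\sum_e\sqrt{\bar z_eX_e}\le C\sqrt{\epsilon K(|S||A|+\ell)}\le C\ell^{1/3}\Lambda.\qquad∎$$

#### Proof of Theorem 3.1

Work on the events of the preceding lemmas, and on that of Lemma A.1 for $v_t=f_t$. Together they have probability at least $1-\delta/3$. Define
$$r_t=c(e_t)+P_tJ_t-J_t(s_t),\qquad\Delta_t=f_t(s_t)-P_tf_t,\qquad F=\sum_t\mathbb V(P_t,f_t).$$

*The residuals.* Since $J_t<2$, we have $J_t(s_t)=Q(e_t;J_t)$. There are $\tilde O(|S||A|)$ steps in stage $0$, and each has $r_t\le2$. At any other step, Lemmas 3.2 and 3.4 give
$$\beta(n\mathbb V(\hat P,J_t))\le\beta(2n\mathbb V(\hat P,J^\star))+2\lambda n\mathbb V(\hat P,f_t)\le32\alpha\psi(z)+\tilde O(N^{3/8})+2\lambda n\mathbb V(\hat P,f_t).$$
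Substituting into (2), and using Lemma 3.4 and the definition of $\mathrm{err}_t$,
$$r_t\le-\bar\eta_t+b_{e_t}+\mathrm{err}_t+4\lambda\mathbb V(P_t,f_t)+\frac{33\alpha\psi(z)+\tilde O(N^{3/8})}n .$$
Stage $j$ contains at most $2n_j$ visits. Lemmas 3.5, 3.7 and 3.8 therefore imply
$$\sum_t[r_t+\bar\eta_t]_+\le(1+\epsilon)^2\Omega h+C\ell^{1/3}\Lambda+4\lambda F.\tag{6}$$
Lemmas A.1 and 3.6 imply
$$\sum_t\Delta_t\le\sum_kf_{t_k}(s_{\rm init})+\lambda F+\Lambda\le(1+C\epsilon)\frac{K\ell}{2h}+C\Lambda+\lambda F.\tag{7}$$

*The variance.* Note that $\Omega h=K\ell/(2h)\le\sqrt\ell\,\Lambda$. By (6) and Lemma 3.8, $\sum_t[r_t]_+\le\tilde O(\Lambda)+4\lambda F$. The Bellman inequality for $J^\star$ gives $\Delta_t\ge-r_t$, so $|\Delta_t|\le\Delta_t+2[r_t]_+$. Lemma A.1 and (7) now yield
$$F\le8\sum_t|\Delta_t|+\tilde O(|S||A|)\le\tilde O(\Lambda)+72\lambda F .$$
Thus $F=\tilde O(\Lambda)$ and $\lambda F\le\Lambda$.

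*The cost.* We have the identity
$$c(e_t)=(r_t+\bar\eta_t)+\Delta_t+(\eta_t-\bar\eta_t)+J^\star(s_t)-J^\star(y_t).$$
Sum it over $t$ using (6), (7), Lemma 3.8 and $\epsilon\sqrt\ell\le\ell^{1/3}$. This gives
$$\sum_tc(e_t)\le KJ^\star(s_{\rm init})+\sqrt{2\Omega K\ell}+C\ell^{1/3}\Lambda .$$
The right side is at most $K+\tilde O(K/\sqrt N)\le2K$. So the process stopped because episode $K$ ended, and the regret bound follows.

Finally, the first inequality in (7) and $\Delta_t\ge-[r_t]_+$ give $\sum_kf_{t_k}(s_{\rm init})\ge-\tilde O(\Lambda)\ge-\lambda K$. This proves the second claim. ∎

### A.2 Proofs for Section 4.1

#### Proof of Lemma 4.1

Every $\kappa_e$ is positive, so $I-\tilde P_\pi$ is invertible on $\mathbb R^S$ for every policy $\pi$. The $|S|-1$ constraints on $q$ are therefore linearly independent, and $\dim\mathcal X\le d$.

Among the bases of $\mathcal X$ made of $\ell_1$-unit vectors, choose one, $x^1,x^2,\dots$, with the largest absolute determinant. By Cramer's rule, any $x\in\mathcal X$ with $\|x\|_1\le1$ has coefficients in $[-1,1]$ in this basis. So $x_e\le\sum_i|x^i_e|$. Summing over $e$ gives $\Omega\le d+\epsilon|S||A|$, and $|S||A|\le2d$. ∎

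#### Proof of Lemma 4.2

In this proof $\lambda=N_1^{-1/10}$, and $P,\hat P,\tilde P,\kappa,c,\sigma,\tilde\sigma$ are evaluated at the pairs $e_s$. Let $\tilde q(s)$ be the expected number of visits to $s$ under $\pi^\star$ and $\tilde P$, starting from $s_{\rm init}$. Write $\langle v\rangle=\sum_s\tilde q(s)v(s)$. Then $\langle\kappa\rangle\le1$ and $\langle v-\tilde Pv\rangle=v(s_{\rm init})$ for every $v$. Consequently
$$\langle v-Pv\rangle=v(s_{\rm init})+\langle(\tilde P-P)v\rangle,\qquad(\tilde P-P)v=(1-\kappa)(\hat P-P)v-\kappa Pv.\tag{8}$$

Let $u$ range over $J^\star$, $\Gamma\sigma^2$ and the functions $\sigma_{e_y}^2\Gamma(\cdot,y)$ for $y\in S$. By (1), each satisfies $0\le u\le\min\{1,2J^\star\}$, and also $Pu\le u$. Call $u$ and $2u-u^2$ *test functions*.

There are $O(|S|)$ test functions, all deterministic. Lemma C.3 and the bound $\tilde O(1/\lambda)\le\lambda N_1^{1/4}/2$ show that w.h.p. each of them satisfies
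$$(1-\kappa)|(\hat P-P)v|\le4\lambda\mathbb V(P,v)+\lambda\kappa\le16\lambda\mathbb V(P,u)+\lambda\kappa.\tag{9}$$

*Step 1: the model is accurate on test functions.* For $v=2u-u^2$ we have $\mathbb V(P,u)\le v-Pv$. By (8) and (9),
$$\langle\mathbb V(P,u)\rangle\le1+16\lambda\langle\mathbb V(P,u)\rangle+\lambda,$$
so $\langle\mathbb V(P,u)\rangle\le2$. Hence $\langle(1-\kappa)|(\hat P-P)v|\rangle\le C\lambda$ for every test function.

Since $\beta\ge N_1^{1/4}$ and $\tilde J\le2$, definition (2) gives $\tilde J\le c+\tilde P\tilde J$. Combining this with the pilot guarantee and with (8) for $v=J^\star$,
$$J^\star(s_{\rm init})-\lambda\le\tilde J(s_{\rm init})\le\langle c\rangle\le J^\star(s_{\rm init})+C\lambda-\langle\kappa PJ^\star\rangle .$$
Thus $\langle\kappa PJ^\star\rangle\le C\lambda$. Every test function is at most $4J^\star$, so
$$\langle|(\tilde P-P)v|\rangle\le C\lambda.\tag{10}$$
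By linearity, (10) also holds for $v=(J^\star)^2$. From (8) and (10) we obtain
$$\tilde q(y)\sigma_{e_y}^2\ge w_y-C\lambda,\qquad\langle\sigma^2\rangle\le1+C\lambda,\qquad\langle|\mathbb V(\tilde P,J^\star)-\sigma^2|\rangle\le C\lambda.\tag{11}$$

*Step 2: $J^\star$ can be replaced by $\tilde J$.* Let $f=J^\star-\tilde J$. Then $f-\tilde Pf\ge(P-\tilde P)J^\star$, while $\langle f-\tilde Pf\rangle=f(s_{\rm init})\le\lambda$. With (10), this gives $\langle|f-\tilde Pf|\rangle\le C\lambda$. Therefore
$$\langle\mathbb V(\tilde P,f)\rangle=\langle f^2-(\tilde Pf)^2\rangle-f(s_{\rm init})^2\le C\lambda .$$
By the Cauchy–Schwarz inequality and (11), $\langle|\tilde\sigma^2-\sigma^2|\rangle\le C\sqrt\lambda$.

*Step 3: conclusion.* Let $x$ have entries $\tilde q(s)\tilde\sigma_{e_s}^2$ at the pairs $e_s$ and zeros elsewhere. Then $x\in\mathcal X$, $\|x\|_1\le1+C\sqrt\lambda$, and $x_{e_y}\ge w_y-C\sqrt\lambda$ for every $y$. Rescaling $x$ gives $\omega_{e_y}\ge\epsilon+w_y-C\sqrt\lambda\ge w_y$. ∎

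#### Proof of Theorem 2.1 and Corollary 2.2

Suppose first that $K\ge|S||A|L^p$. Both runs then have at least $|S||A|L^{p-1}$ episodes. Apply Theorem 3.1 to the pilot, then Lemma 4.2, and then Theorem 3.1 to the second run conditionally on the pilot. All three succeed with probability at least $1-\delta$.

The pilot has regret at most $C\sqrt{|S||A|K_1\ell}\le C\Lambda$. By Lemma 4.1 the second run has regret at most $(1+\epsilon)\sqrt{2dK\ell}+C\ell^{1/3}\Lambda$. Since $\Lambda\le\sqrt{2dK}$, undoing the rescaling gives the theorem without its last term.

For smaller $K$, the padded value satisfies $K'=O(|S||A|L^p)$. Costs are nonnegative, so $R_K$ is at most the total cost of $K'$ episodes. By the first case this is $O(B_\star K')$.

For the corollary, raise every cost to at least $\min\{1,B_\star/(KT_\star)\}$. This increases the optimal cost-to-go by at most $B_\star/K$. Run Algorithm 2 on the new costs with the bound $(1+1/K)B_\star$. The original regret exceeds the new regret by at most $B_\star$. This difference and the factor $1+1/K$ are both absorbed by the additive term. ∎

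## B Lower Bound

We prove Theorem 2.3 by embedding a $d$-armed bandit.

**The instances.** Number the states $1,\dots,|S|$, with $s_{\rm init}=1$. Let $m=3K+\lceil B_\star\rceil$ and $c_0=B_\star/(m+1)$. In each state $i<|S|$, one action moves to $i+1$ at cost $c_0/|S|$.

The other $d$ pairs are *arms*. An arm at state $i$ costs $c_0-(i-1)c_0/|S|$ and leads either to $g$ or back to state $1$. Play thus consists of rounds, each of which pulls one arm and costs exactly $c_0$.

Let
$$\gamma=\frac{\bigl[\sqrt{2d\log(1/(2\delta))}-3\bigr]_+}{\sqrt K}\le1,\qquad\theta_1=\frac1m,\qquad\theta_0=\frac{\theta_1}{1+\gamma}.$$
Under $\Pr_0$, every arm reaches $g$ with probability $\theta_0$. Under $\Pr_a$, arm $a$ does so with probability $\theta_1$ instead. In instance $a$ we have $J^\star(s_{\rm init})=c_0m$, and $J^\star\le c_0(m+1)=B_\star$ everywhere.

**An event that forces large regret.** Let $n$ be the total number of rounds, and let $\mathcal E=\{|n\theta_0-K|\le2\sqrt K\}$. Under $\Pr_0$, $n$ is a sum of $K$ independent geometric variables, whatever the learner does. Chebyshev's inequality gives $\Pr_0(\mathcal E)\ge3/4$.

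On $\mathcal E$, the regret in any instance $a$ is at least
$$c_0m\bigl((1+\gamma)(K-2\sqrt K)-K\bigr)\ge c_0m(\gamma K-4\sqrt K)\ge B_\star(\gamma K-5\sqrt K).$$
This is at least the claimed bound. It remains to find $a$ with $\Pr_a(\mathcal E)>\delta$, which is immediate if $\gamma=0$.

**Change of measure.** Suppose $\gamma>0$, and let $Z_a$ be the likelihood ratio of the history under $\Pr_a$ relative to $\Pr_0$. Each round affects exactly one of the $Z_a$, and exactly $K$ rounds succeed. Hence
$$\sum_a\log Z_a=K\log(1+\gamma)-(n-K)\log\frac{1-\theta_0}{1-\theta_1}\ge K\Bigl(\gamma-\frac{\gamma^2}2\Bigr)-\frac{\gamma n\theta_0}{1-\theta_1}.$$
On $\mathcal E$ we have $n\theta_0/(1-\theta_1)\le K+3\sqrt K$, because $m-1\ge3K$. So on $\mathcal E$,
$$\sum_a\log Z_a\ge-\tfrac12(\gamma\sqrt K+3)^2=d\log(2\delta).$$
By the AM–GM inequality, $\frac1d\sum_aZ_a\ge2\delta$ on $\mathcal E$. Therefore $\frac1d\sum_a\Pr_a(\mathcal E)\ge\frac34\cdot2\delta>\delta$. ∎

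## C Concentration inequalities

**Lemma C.1** (maximal Bernstein inequality; see Freedman, 1975). *Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le b$ and total variance at most $v$. For every $x\ge0$,*
$$\Pr\Bigl(\max_{r\le n}\Bigl|\sum_{i\le r}Z_i\Bigr|>\sqrt{2vx}+bx\Bigr)\le2\exp(-x).$$

**Lemma C.2.** *Let $Z_t$ be martingale differences with $|Z_t|\le1/\theta$ and conditional variances $V_t$. With probability at least $1-\exp(-L)$, for all $n$,*
$$\sum_{t\le n}Z_t\le\theta\sum_{t\le n}V_t+L/\theta .$$

*Proof.* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the process $\exp(\theta\sum Z_t-\theta^2\sum V_t)$ is a supermartingale. Apply Ville's inequality. ∎

**Lemma C.3.** *The function $\mathrm{err}_e(\mu,f)$ is convex in $\mu$ and $C$-Lipschitz in $f\in[-1,2]^S$ for the supremum norm. If $\mu$ is the empirical distribution of $m$ draws from $P_e$ that are independent of $f$, then*
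$$\mathbb E\exp\bigl(\lambda m\,\mathrm{err}_e(\mu,f)\bigr)\le3 .$$
*Consequently, for each $e$ let $\mathcal F_e\subseteq[-1,2]^S$ be a class that is independent of the samples of $e$ and has a $1/T$-net of size at most $\exp(D)$. W.h.p., $n\,\mathrm{err}_e(\mu,f)\le\tilde O((D+1)/\lambda)$ for all $e$, all $f\in\mathcal F_e$, and every $\mu$ that is an average of cells from one batch of $e$ of size $n\le T$.*

*Proof.* Convexity and the Lipschitz property are immediate from the definition.

Let $x=f(y)-P_ef$ with $y\sim P_e$, let $v=\mathbb Ex^2$, and put $W=\pm x+2\lambda x^2$. Since $|x|\le3$ and $\lambda$ is small, $W^2\le2x^2$ and $|\lambda W|\le1$. Therefore
$$\mathbb E\exp(\lambda W)\le1+\lambda\mathbb EW+\lambda^2\mathbb EW^2\le\exp(4\lambda^2v).$$
Multiply over the $m$ draws. The two signs and the zero in the positive part each contribute at most $1$ to the expectation.

For the last claim, apply Markov's inequality and a union bound over all cells and net points. Then use the Lipschitz property and convexity. ∎
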